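# Sparse estimation of regime-switching Gaussian autoregressive models when the switching mechanism is unspecified

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khalili and Stephens (2021) proved an oracle property for Gaussian autoregressions whose regimes follow an exogenous hidden Markov chain. They assumed stationarity, more than four moments, and a known number of regimes. We show that no model for the regimes is needed. The regime may depend in any way on time, on the past of the series and on hidden variables, provided it does not anticipate the innovations. We assume a fixed maximal lag, distinct regimes with parameters in a known compact set, and that each regime operates for a positive fraction of the sample while the lagged values are bounded. A new regularized estimator then recovers the number of regimes and the zero autoregressive coefficients, and is $\sqrt n$-consistent, uniformly over switching mechanisms. It is asymptotically normal whenever empirical averages stabilize, with no moment condition. A second estimator attains the semiparametric efficiency bound for stationary ergodic series with finite variance and positive predictive regime probabilities. An example shows that the Markov penalized likelihood can be inconsistent when the regimes react to the series.

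*Key words:* Autoregressive models, Endogenous switching, Oracle property, Regularization methods, Semiparametric efficiency.

## 1. Introduction

Regime-switching autoregressions describe a time series by a few linear models, together with an unobserved process that decides which one is in force. Since Hamilton (1989), this process has usually been a homogeneous Markov chain that is independent of the innovations. The assumption is convenient, but regimes may also respond to past shocks, depend on their own duration, or change at fixed dates.

For the Markov regime-switching autoregressive (MSAR) model, Douc et al. (2004) established the large sample theory of maximum likelihood. Khalili and Stephens (2021), hereafter KS, introduced a maximum penalized conditional likelihood estimator (MPCLE). Their Theorems 1 and 2 give a local maximizer that is $\sqrt n$-consistent, identifies the zero autoregressive (AR) coefficients, and is asymptotically normal. These theorems take the number of regimes $K$ as known, and the series as stationary and ergodic with a moment of order above four.

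Other work allows zero transition probabilities (Kasahara and Shimotsu, 2019), sparse vector autoregressions (Maung, 2021; Chavez-Martinez et al., 2023), or weak white noise (Boubacar Mainassara et al., 2026). Pouzo et al. (2022) allow covariate-dependent transitions and misspecification, in which case the limit is a pseudo-true value. All of these fit a parametric Markov model to the regimes. With lagged responses as regressors, a wrong model for the regimes can make the estimator inconsistent (Carter and Steigerwald, 2012).

The closest results without such a model come from two other areas. In system identification, Vidal et al. (2003) eliminate an unknown switching sequence algebraically from noise-free data, and Hojjatinia et al. (2020) obtain consistency for noisy data through moment corrections. For independent observations, Huang and Yao (2012) estimate mixtures of regressions whose proportions are unknown smooth functions of a covariate. We know of no oracle property or efficiency theory for autoregressions with an unspecified hidden switching mechanism. This paper makes three contributions.

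1. We give a finite sample guarantee for recovering $K$ and the zero AR-coefficients. It holds for every non-anticipating mechanism under which the regimes are separated and each is visited often enough. The series need not be stationary, although sustained exponential growth is excluded.

2. When enough of these visits occur at bounded lagged values, we obtain the $\sqrt n$ rate uniformly over mechanisms. Asymptotic normality follows under a stabilization condition weaker than ergodicity. Thus the three conclusions of KS on the regime parameters hold, for a new estimator, without the Markov property, exogeneity, stationarity, moments or knowledge of $K$.

3. For stationary ergodic series with finite variance and positive predictive regime probabilities, we find the efficiency bound and construct an estimator that attains it.

Several of our tools are borrowed. Estimation by comparison with challengers goes back to Le Cam (1973) and Birgé (2006), and we use the kernel mean embeddings of Gretton et al. (2012). Liu and Moitra (2021) eliminate Gaussian components by differential operators. Block et al. (2023) use noise to keep regressors away from hyperplanes. Estimating functions that are unbiased for every value of a nuisance parameter are classical (Lindsay, 1982; Bickel et al., 1993). We learn the efficient one with a quadratic loss of the type in Cox (1985), using the online algorithm of Zinkevich (2003).

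Section 2 presents the model and shows that the MPCLE can fail in it. Sections 3 and 4 define the estimators. Section 5 states their properties, and Section 6 discusses limitations. All proofs are in the Supplement.

## 2. Gaussian switching AR models, and the Markov likelihood

Fix $q\ge1$, and write $Z_t=(Y_{t-1},\ldots,Y_{t-q})^\top$ and $X_t=(1,Z_t^\top)^\top$. We observe $Y_{1-q},\ldots,Y_n$, where

$$Y_t=\theta_{S_t}^{*\top}X_t+(\nu^*_{S_t})^{1/2}\varepsilon_t,\qquad S_t\in\{1,\ldots,K\}. \tag{2.1}$$

We assume throughout that there is a filtration $(\mathcal F_t)$ with the following properties.

- The initial values are $\mathcal F_0$-measurable.
- $S_t$ is $\mathcal F_{t-1}$-measurable.
- $\varepsilon_t$ is $\mathcal F_t$-measurable, standard normal, and independent of $\mathcal F_{t-1}$.

We call any such way of generating the $S_t$ a *mechanism*. It may depend on $n$, and $\mathcal F_t$ may contain unobserved variables. The MSAR model is obtained with $\mathcal F_t=\sigma(S_{s+1},Y_s:s\le t)$. Threshold models, semi-Markov regimes, time-varying transition probabilities and deterministic breaks are also included.

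A regime is a vector $\xi=(\theta,\nu)$, where $\theta=(\theta_0,\beta)$ consists of the intercept and the AR-coefficients $\beta=(\theta_1,\ldots,\theta_q)$. The true regimes lie in a known set $\Xi=[-M,M]^{q+1}\times[1/M,M]$. The parameter is $\Phi^*=(\xi_1^*,\ldots,\xi_K^*)$. We write $\phi_\xi(y\mid x)$ for the $N(\theta^\top x,\nu)$ density.

**The Markov likelihood:** Consider the stationary solution of

$$Y_t=\mu\,\operatorname{sign}(Y_{t-1})+\varepsilon_t. \tag{2.2}$$

This is (2.1) with $K=2$, $q=1$ and regimes $(\pm\mu,0,1)$. The series is ergodic and has all moments. Its regime process is even a homogeneous Markov chain with positive transition probabilities. It departs from the MSAR model only because the next regime reacts to the current innovation.

**Proposition 1.** *Fix $\kappa\in(0,1/2)$, and let $\mu>0$ in (2.2) be sufficiently small. Fit a two-regime MSAR model with $q=1$ by the penalized conditional likelihood of KS, using the LASSO or SCAD with $\lambda_n\to0$. With probability tending to one, no local maximizer has all transition probabilities at least $\kappa$ and both regimes within $\mu^2$ of their true values.*

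A different estimator is therefore required.

## 3. AR-order and parameter estimation

The tuning constants are an integer $\mathcal K_n$, a truncation exponent $L_n\ge\log n$, and a penalty level $\lambda_n$. This section treats a given number of regimes $k\le\mathcal K_n$.

**The contrast:** Let $\mathbb H$ be the reproducing kernel Hilbert space on $\mathbb R$ with kernel $e^{-(y-y')^2/2}$. For fixed $x$, put

$$g_\xi(y)=(1+\nu)^{-1/2}\exp\Big\{-\frac{(y-\theta^\top x)^2}{2(1+\nu)}\Big\}.$$

Then $\langle f,g_\xi\rangle_{\mathbb H}=\int f(y)\phi_\xi(y\mid x)\,dy$ for all $f\in\mathbb H$. For a list of regimes $\Lambda=(\xi_0;\xi_1,\ldots,\xi_N)$, let $u\in\mathbb R^N$ solve the ridge regression problem

$$J=\min_u\Big\{\Big\|g_{\xi_0}-\sum_{i=1}^Nu_ig_{\xi_i}\Big\|_{\mathbb H}^2+\frac{\|u\|^2}{n}\Big\},$$

and set

$$\psi_\Lambda(x,\cdot)=J^{-1/2}\Big(g_{\xi_0}-\sum_{i=1}^Nu_ig_{\xi_i}\Big).$$

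This function has almost zero mean under each of $\xi_1,\ldots,\xi_N$, and positive mean under $\xi_0$. For $\Phi\in\Xi^k$, define

$$D_n(\Phi)=\max_{\xi_0,\Phi'}\ \frac1n\sum_{t=1}^n 1(\|Z_t\|\le e^{L_n})\,\psi_{(\xi_0;\Phi,\Phi')}(X_t,Y_t). \tag{3.1}$$

The maximum is over $\xi_0\in\Xi$ and all lists $\Phi'$ of fewer than $\mathcal K_n$ elements of $\Xi$. A large value indicates a regime $\xi_0$ that is present in the data but missing from $\Phi$. The list $\Phi'$ prevents the other regimes from cancelling this signal.

**Regularization:** Let $\widetilde\Phi_k$ minimize $D_n$ over $\Xi^k$. With $p_\lambda$ the SCAD penalty of Fan and Li (2001), with constant $a>2$, define

$$\bar\Phi=\arg\min_\Phi\Big\{\tfrac12\|\Phi-\widetilde\Phi_k\|^2+\sum_{j=1}^k\sum_{l=1}^qp_{\lambda_n}(|\theta_{jl}|)\Big\}. \tag{3.2}$$

This sets AR-coefficients of size at most $\lambda_n$ to zero, and leaves those of size at least $a\lambda_n$ unchanged. The *retained* coordinates, written $\Phi_1$, are the intercepts, the variances and the AR-coefficients that remain non-zero. The updates below change only these, and $\partial$ denotes differentiation with respect to them.

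**A one-step update:** Write $\phi_{tj}(y)=\phi_{\xi_j}(y\mid X_t)$. Let $e_t(y)\in\mathbb R^{3k}$ collect the $\phi_{tj}$ and their derivatives with respect to the mean and the variance. Put

$$\Gamma_t=\int e_te_t^\top dy,\qquad \chi_t=\operatorname{adj}(\Gamma_t)\,e_t,\qquad\text{so that}\qquad \int\chi_te_t^\top dy=(\det\Gamma_t)I. \tag{3.3}$$

Denote the corresponding entries of $\chi_t$ by $\chi^0_{tj}$, $\chi^\mu_{tj}$ and $\chi^\nu_{tj}$. Let $m_t(\Phi)$ consist of the retained coordinates of

$$e^{-\|Z_t\|^2}\big(X_t\chi^\mu_{tj}(Y_t),\ \chi^\nu_{tj}(Y_t)\big)_{j\le k}.$$

By (3.3), $m_t(\Phi)$ has mean zero under every regime of $\Phi$. Our main estimator $\widehat\Phi$ is given by

$$\widehat\Phi_1=\bar\Phi_1+\widehat G^{-1}\frac1n\sum_{t=1}^nm_t(\bar\Phi),\qquad \widehat G=-\frac1n\sum_{t=1}^n\partial m_t(\bar\Phi). \tag{3.4}$$

Its variance estimate is $\widehat V=\widehat G^{-1}\widehat\Omega\,\widehat G^{-\top}$, where $\widehat\Omega=n^{-1}\sum_tm_t(\bar\Phi)m_t(\bar\Phi)^\top$. Here and below, an update is skipped if its matrix is singular.

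**An efficient update:** For a function $F$ of $(Y_t,Y_{t-1},\ldots)$, put

$$(TF)_t=(\det\Gamma_t)F(Y_t,Y_{t-1},\ldots)-\sum_j\chi^0_{tj}(Y_t)\int F(y,Y_{t-1},\ldots)\phi_{tj}(y)\,dy.$$

This also has mean zero under every regime of $\Phi$.

Fix smooth compactly supported functions $F_i$ of $(Y_t,\ldots,Y_{t-r_i})$, with $q\le r_i\le q+i$. Choose them so that, for each $r\ge q$, those with $r_i=r$ are uniformly dense in $C_c(\mathbb R^{r+1})$. Choose $c_i>0$ so that $c_i(TF_i)_t$ and its first two derivatives are bounded by $2^{-i}$ on $\Xi^k$.

Let $n_0=\lfloor n^{3/4}\rfloor$, and let $\check\Phi$ be the estimator (3.2) computed from the first $n_0$ observations. Let $\mathbf m_t$ stack $m_t$ and the $c_i(TF_i)_t$ for $i\le n_0$. For each retained coordinate $r$ of $\check\Phi$, define the convex loss

$$Q_t(v)=\{v^\top\mathbf m_t(\check\Phi)\}^2+2v^\top\partial_r\mathbf m_t(\check\Phi).$$

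Start from $v_{n_0+1}=0$, and let $v_{t+1}$ be the projection of $v_t-n^{-1/2}\nabla Q_t(v_t)$ on the ball $\{\|v\|\le\log n\}$. Let $A_t$ have the rows $v_t^\top$, one for each $r$. The second estimator is

$$\widehat\Phi^{\,e}_1=\check\Phi_1-\Big\{\sum_{t>n_0}A_t\,\partial\mathbf m_t(\check\Phi)\Big\}^{-1}\sum_{t>n_0}A_t\mathbf m_t(\check\Phi). \tag{3.5}$$

## 4. Selecting the number of AR-regimes

We estimate $K$ by

$$\widehat K_n=\arg\min_{1\le k\le\mathcal K_n}\{D_n(\widetilde\Phi_k)+k\lambda_n\}.$$

From now on, each estimator of Section 3 uses the value of $k$ selected on its own sample. Since $\mathcal K_n$ may tend to infinity, no fixed upper bound on $K$ is required.

## 5. Theoretical study

**Notation:** The Euclidean norm is $\|\cdot\|$. Estimators are compared with $\Phi^*$ after relabelling their regimes, and the error is infinite if $\widehat K_n\ne K$. The vector $\Phi_1^*$ contains the true intercepts, variances and non-zero AR-coefficients. For $B\ge1$ and $\alpha>0$, put

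$$\|\xi\|_B=|\theta_0|/B+\|\beta\|+|\nu|,\qquad \delta_n=(\mathcal K_nL_n/n)^{1/2},$$

$$\mathcal A_n(\alpha,B)=\Big\{\#\{t\le n:S_t=j,\ \|Z_t\|\le B\}\ge\alpha n\ \text{ for every }j\le K\Big\}.$$

The estimators use neither $\alpha$ nor $B$.

**Main results:** The first theorem is non-asymptotic and holds for every mechanism.

**Theorem 1.** *Let $n\ge3$, $\mathcal K_n\ge K$ and $1\le B\le e^{L_n}$. Assume $\|\xi_j^*-\xi_k^*\|_B\ge\Delta>0$ for $j\ne k$. There are constants $c,C>0$, depending only on $(q,K,M,\alpha,\Delta)$, with the following property. Suppose that $C\delta_n\le\lambda_n\le c$, and that every non-zero AR-coefficient has absolute value at least $(a+1)\lambda_n$. Then, with probability at least $\Pr\{\mathcal A_n(\alpha,B)\}-2/n$,*

(i) $\widehat K_n=K$;

(ii) $\bar\theta_{jl}=0$ *if and only if* $\theta^*_{jl}=0$, *for all $j$ and all $l\ge1$*;

(iii) $\max_j\|\bar\xi_j-\xi^*_j\|_B\le C\delta_n$.

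The constants do not depend on $B$. Taking $L_n=\log^2n$ and $B=e^{L_n}$ therefore covers series of polynomial growth, including integrated ones. In that case each regime must occupy a positive fraction of the sample, and the regimes must differ in their AR-coefficients or variances. Part (iii) is then informative for these parameters, but not for the intercepts.

For the $\sqrt n$ theory we fix $\Phi^*$ and use the following conditions.

**C1.** The true regimes are distinct, and $\Pr\{\mathcal A_n(\alpha,B)\}\to1$ for some fixed $\alpha>0$ and $B<\infty$.

**C2.** For large $n$, $\mathcal K_n\ge K$ and $\mathcal K_nL_n\le n^{1/4}$. Also, $\lambda_n\to0$ and $\lambda_n/\delta_n\to\infty$.

**C3.** For each $j$ and each bounded Lipschitz $f$, the average $n^{-1}\sum_t1(S_t=j)f(Z_t)$ differs from its expectation by $o_p(1)$.

With a fixed $\mathcal K_n\ge K$ and $L_n=\log n$, Condition C2 allows the choice $\lambda_n=n^{-1/2}\log n$ suggested by KS.

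**Theorem 2.** *Assume C1 and C2.*

(i) *Selection: with probability tending to one, $\widehat K_n=K$ and the AR-coefficients set to zero are exactly the true zeros.*

(ii) *Rate: for all large $n$ and all $x>0$,*

$$\Pr(\sqrt n\,\|\widehat\Phi-\Phi^*\|>x)\le Ce^{-cx^2}+\Pr\{\mathcal A_n(\alpha,B)^c\}+3/n.$$

*Given $(\alpha,B)$, the constants and the threshold on $n$ do not depend on the mechanism.*

(iii) *Normal limit: if C3 also holds, then*

$$\sqrt n\,\widehat V^{-1/2}(\widehat\Phi_1-\Phi_1^*)\xrightarrow{D}N(0,I).$$

**Proposition 2.** *If the true regimes are distinct, then C1 and C3 hold in each of the following cases.*

(a) *$(S_t,Y_t)$ is stationary and ergodic, and every regime has positive probability.*

(b) *The initial values are fixed, $\sum_{l\ge1}|\theta^*_{jl}|<1$ for each $j$, and $S_1,\ldots,S_n$ is any non-random sequence in which the regime frequencies stay bounded away from zero.*

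Case (a) contains both the setting of KS and the example (2.2), and it requires no moments.

We next consider efficiency, under the following condition.

**C4.** The true regimes are distinct, and (2.1) holds for a stationary ergodic process $(S_t,Y_t)_{t\in\mathbb Z}$ with $EY_t^2<\infty$. With $\mathcal Y_t=\sigma(Y_s:s\le t)\subset\mathcal F_t$, the probabilities $\pi_{tj}=\Pr(S_t=j\mid\mathcal Y_{t-1})$ are almost surely positive.

Let $p_t=\sum_j\pi_{tj}\phi_{tj}$. Let $s_t=\partial\log p_t(Y_t)$, evaluated at $\Phi^*$ with $\pi_t$ held fixed. Conditionally on $\mathcal Y_{t-1}$, regress $s_t$ on the ratios $\phi_{tj}(Y_t)/p_t(Y_t)$. Write the residual and its covariance matrix as

$$s_t^e=s_t-\sum_jb_{tj}\frac{\phi_{tj}(Y_t)}{p_t(Y_t)},\qquad \mathbf I_e=E(s_t^es_t^{e\top}). \tag{5.1}$$

A *local alternative* keeps the law of $(Y_t)_{t\le0}$. For $t\ge1$ it uses the parameter $\Phi_1^*+h/\sqrt n$, and draws $S_t$ with probabilities $\pi_t+w_t/\sqrt n$. Here $\pi_t$ is the same function of past observations as before. The perturbation $w_t$ is a fixed bounded function of past observations whose entries sum to zero, and which vanishes unless $\min_j\pi_{tj}$ exceeds some positive constant. An estimator $U_n$ is *regular* if $\sqrt n(U_n-\Phi_1^*-h/\sqrt n)$ has the same limit law under all local alternatives.

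**Theorem 3.** *Assume C2 and C4. Then $\mathbf I_e$ is positive definite, and the following hold.*

(i) *With probability tending to one, $\widehat\Phi^{\,e}$ has $K$ regimes and the true zeros. It is regular, and*

$$\sqrt n(\widehat\Phi_1^{\,e}-\Phi_1^*)\xrightarrow{D}N(0,\mathbf I_e^{-1}).$$

(ii) *The limit law of any regular estimator has covariance matrix at least $\mathbf I_e^{-1}$, even if the estimator is given $K$ and the true zeros.*

When the MSAR model is correct, the MPCLE exploits it and may have a smaller variance. That advantage can be kept at each fixed MSAR model. Take any $b_n\to\infty$. Let $\Phi^\dagger$ be the MPCLE with $\widehat K_n$ regimes if, after relabelling, it has the same zeros as $\widehat\Phi$ and its regime parameters are within $b_n/\sqrt n$ of $\widehat\Phi$. Otherwise let $\Phi^\dagger=\widehat\Phi$.

**Corollary 1.** *Under C1 and C2, $\Phi^\dagger$ selects $K$ and the zeros consistently, and its regime parameters have error $O_p(b_n/\sqrt n)$. If the conditions of Theorem 2 of KS also hold, and their $\sqrt n$-consistent MPCLE is used, then $\Phi^\dagger$ equals that MPCLE with probability tending to one.*

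## 6. Summary and discussion

The oracle property of a Gaussian regime-switching autoregression does not depend on a correct model for the regimes. For distinct regimes, frequent visits at bounded lagged values suffice for selection and for the $\sqrt n$ rate. Stabilization of empirical averages gives a normal limit, and under C4 the best regular limit is attainable.

The maximal lag is fixed, and the proofs use Gaussian innovations. Regimes that depend on the current innovation are not covered, nor are series that grow exponentially throughout the sample. Minimizing (3.1) is a non-convex min–max problem. We make no claim about computing it quickly, and we have not studied its numerical performance.

## Supplement

Throughout, $c$ and $C$ are positive constants that may change from line to line. Put $\iota_t=1(\|Z_t\|\le e^{L_n})$.

### S1. Auxiliary lemmas

**Lemma 1.** (i) *For every $x$ and every list $\Lambda$, we have $|\psi_\Lambda|\le1$ and*

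$$|\langle\psi_\Lambda,g_{\xi_i}\rangle|\le n^{-1/2}\quad(i\ge1),\qquad \langle\psi_\Lambda,g_{\xi_0}\rangle\ge\operatorname{dist}\big(g_{\xi_0},\operatorname{span}\{g_{\xi_i}:i\ge1\}\big).$$

(ii) *Let $\delta_n\le1$. With probability at least $1-1/n$, simultaneously for all lists in $\Xi$ with $N\le2\mathcal K_n$,*

$$\Big|\frac1n\sum_t\iota_t\Big\{\psi_\Lambda(X_t,Y_t)-\int\psi_\Lambda(X_t,y)\phi_{\xi^*_{S_t}}(y\mid X_t)\,dy\Big\}\Big|\le C\delta_n,$$

*where $C$ depends only on $(q,M)$.*

*Proof.* Write $g_i=g_{\xi_i}$ and $r=g_0-\sum_iu_ig_i$. The normal equations are $\langle r,g_i\rangle=u_i/n$. Hence

$$\langle r,g_0\rangle=\|r\|_{\mathbb H}^2+\|u\|^2/n=J.$$

It follows that $\|\psi_\Lambda\|_{\mathbb H}\le1$, that $|u_i|\le(nJ)^{1/2}$, and that $\langle\psi_\Lambda,g_0\rangle=J^{1/2}$. The norm of $\mathbb H$ dominates the supremum norm, so (i) follows.

For (ii), the normal equations also give

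$$r=\Big(I+n\sum_{i\ge1}g_i\otimes g_i\Big)^{-1}g_0.$$

All $g_i$ have norm at most one. If each moves by at most $\tau$, the resolvent identity shows that $r$ moves by at most $(1+2nN)\tau$. Moreover,

$$c\le\|g_0\|_{\mathbb H}\le\{1+(nN)^{1/2}\}J^{1/2},$$

and $\xi\mapsto g_\xi$ is $C\|x\|$-Lipschitz. Since $N\le2n$ and $L_n\ge\log n$, the map $\Lambda\mapsto\psi_\Lambda(X_t,\cdot)$ is $e^{CL_n}$-Lipschitz in the supremum norm whenever $\iota_t=1$.

A non-random set of at most $\exp(C\mathcal K_nL_n)$ lists therefore approximates all these functions within $1/n$. For each fixed list, the summands are martingale differences bounded by $2$. Azuma's inequality and a union bound prove (ii). ∎

The next lemma allows the components to be arbitrarily far apart. It also allows components $2,\ldots,N$ to be arbitrarily close to each other.

**Lemma 2.** *Let $g_0,\ldots,g_N$ correspond to means $\mu_i\in\mathbb R$ and variances $\nu_i\in[1/M,M]$. Put $d_i=|\mu_i-\mu_0|+|\nu_i-\nu_0|$. If $d_i\ge\kappa>0$ for all $i\ge2$, then*

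$$\operatorname{dist}(g_0,\operatorname{span}\{g_1,\ldots,g_N\})\ge c\min(1,d_1),$$

*where $c$ depends only on $(N,M,\kappa)$.*

*Proof.* Translations are isometries of $\mathbb H$, so take $\mu_0=0$. Put $\tau_i=(1+\nu_i)^{-1}$ and

$$\mathcal D_i=\frac{1}{1+|\mu_i|}\Big\{\frac d{dy}+\tau_i(y-\mu_i)\Big\},\qquad \mathcal D=\mathcal D_N^{2^{N-1}}\cdots\mathcal D_2^2\,\mathcal D_1.$$

For a polynomial $P$,

$$\mathcal D_i(Pg_k)=\frac{P'+\{\tau_i(y-\mu_i)-\tau_k(y-\mu_k)\}P}{1+|\mu_i|}\,g_k. \tag{S.1}$$

Thus $\mathcal D_i$ raises the degree by at most one, and lowers it when $k=i$. Before the factor $\mathcal D_i^{2^{i-1}}$ is applied, $g_i$ has acquired a polynomial of degree at most $2^{i-1}-1$. Therefore $\mathcal Dg_i=0$ for every $i\ge1$.

Now take $k=0$ in (S.1). The induced map on polynomials is $P\mapsto uP'+(vy+w)P$, where

$$(u,v,w)=\frac{(1,\ \tau_i-\tau_0,\ -\tau_i\mu_i)}{1+|\mu_i|}.$$

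This vector is bounded, and $|v|+|w|\ge c\min(1,d_i)$. So $\mathcal D_1g_0=P_1g_0$, where $P_1$ has coefficient norm at least $c\min(1,d_1)$.

When $(v,w)\ne0$, inspection of the leading term shows that the induced map is injective. By compactness, the maps with $i\ge2$ are uniformly bounded below on polynomials of degree less than $2^N$. Consequently,

$$\sup_{|y|\le1}|\mathcal Dg_0(y)|\ge c\min(1,d_1).$$

On $[-1,1]$ the coefficients of $\mathcal D$ are uniformly bounded. Each derivative of $f\in\mathbb H$ is bounded by a constant times $\|f\|_{\mathbb H}$, by the reproducing property. Hence $\sup_{|y|\le1}|\mathcal Df(y)|\le C\|f\|_{\mathbb H}$. Apply this to $f=g_0-\sum_iu_ig_i$. ∎

The same elimination, with higher powers of the $\mathcal D_i$, shows that distinct Gaussian densities are linearly independent over the polynomials. In particular, $\det\Gamma_t>0$ whenever the pairs $(\theta_j^\top X_t,\nu_j)$ are distinct.

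For $d=(d_0,d_\beta,d_\nu)\in\mathbb R^{q+2}$, write $|d|_t=|d_0+d_\beta^\top Z_t|+|d_\nu|$.

**Lemma 3.** *There is $c>0$, depending only on $(q,K,M,\alpha)$, such that the following holds when $\delta_n\le c$ and $1\le B\le e^{L_n}$. With probability at least $1-1/n$, for every $d$,*

$$\#\{t\le n:\|Z_t\|\le B,\ |d|_t<c\|d\|_B\}\le\alpha n/(4K^2).$$

*Proof.* Fix $t>q$ and a word $w\in\{1,\ldots,K\}^q$. Let $Z_t^w$ be obtained by running (2.1) at times $t-q,\ldots,t-1$ with the regimes $w$ and the actual innovations.

Given $\mathcal F_{t-q-1}$, this vector is Gaussian with covariance $(I-R)^{-1}D(I-R)^{-\top}$. Here $R$ is strictly triangular with entries bounded by $M$, and $D\ge I/M$ is diagonal. The covariance is therefore at least $cI$. Whatever the mechanism, $Z_t$ equals one of the $K^q$ vectors $Z_t^w$. For a unit vector $b$, a real $b_0$ and $\kappa\in(0,1)$, it follows that

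$$\Pr(|b_0+b^\top Z_t|\le3\kappa\mid\mathcal F_{t-q-1})\le CK^q\kappa. \tag{S.2}$$

The event in (S.2) belongs to $\mathcal F_{t-1}$. Azuma's inequality thus applies within each residue class of $t$ modulo $q$. Take a union bound over a $\kappa$-net of $|b_0|\le e^{L_n}+1$ and a $\kappa e^{-L_n}$-net of the unit sphere. The logarithm of the number of points is at most $C_\kappa L_n$. With probability at least $1-1/n$, for all $b_0$ and all unit $b$,

$$\#\{t\le n:\iota_t=1,\ |b_0+b^\top Z_t|\le\kappa\}\le CK^q\kappa n+C_\kappa(nL_n)^{1/2}.$$

Choose first $\kappa$ and then $\delta_n$ small enough that the right side is at most $\alpha n/(4K^2)$.

At every remaining time with $\|Z_t\|\le B$, the number $x=|d_0+d_\beta^\top Z_t|$ is at least $\kappa\|d_\beta\|$. Also $|d_0|\le x+B\|d_\beta\|$. Hence $|d_0|/B+\|d_\beta\|\le3x/\kappa$, which proves the lemma. ∎

### S2. Proofs of the main results

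**Proof of Theorem 1.** Work on the intersection of $\mathcal A_n(\alpha,B)$ with the events of Lemmas 1 and 3. Every list entering $D_n(\Phi^*)$ contains all the true regimes after the semicolon. By Lemma 1,

$$D_n(\Phi^*)\le C\delta_n. \tag{S.3}$$

Now let $\Phi\in\Xi^k$ and fix $j$. In (3.1), take $\xi_0=\xi_j^*$ and let $\Phi'$ consist of the other true regimes. Let $\rho_t$ be the distance in Lemma 1(i) for this list at $x=X_t$. Times with $S_t\ne j$ contribute a conditional mean of at least $-n^{-1/2}$. Therefore

$$D_n(\Phi)\ge\frac1n\sum_t\iota_t1(S_t=j)\rho_t-C\delta_n. \tag{S.4}$$

In particular, $D_n(\Phi)\ge-C\delta_n$ for every $k\le\mathcal K_n$.

Suppose $k\le K$. Put

$$H(\Phi)=\max_j\min_i\|\xi_i-\xi_j^*\|_B,$$

and choose $j$ attaining the maximum. At most one regime of $\Phi$ lies in the open ball of radius $\Delta/2$ about $\xi_j^*$. Indeed, if $H(\Phi)\ge\Delta/2$, none does. Otherwise each of the $K$ disjoint balls about the true regimes contains a regime of $\Phi$, and so each contains exactly one.

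Apply Lemma 3 to the fewer than $2K$ differences between $\xi_j^*$ and the other members of the list. At least $\alpha n/2$ times satisfy $S_t=j$, $\|Z_t\|\le B$, and $|d|_t\ge c\|d\|_B$ for all these differences. At such a time, apply Lemma 2 with $g_1$ given by the regime of $\Phi$ nearest to $\xi_j^*$. Since $H$ is bounded, this yields $\rho_t\ge cH(\Phi)$. By (S.4),

$$D_n(\Phi)\ge cH(\Phi)-C\delta_n\qquad(k\le K). \tag{S.5}$$

By (S.3), the criterion of Section 4 is at most $K\lambda_n+C\delta_n$ at $k=K$. For $k>K$ it is at least $(K+1)\lambda_n-C\delta_n$. For $k<K$ we have $H\ge\Delta/2$, so it is at least $c\Delta/2-C\delta_n$. The assumed bounds on $\lambda_n$ give (i).

Next, (S.3) and (S.5) give $H(\widetilde\Phi_K)\le C\delta_n$, and we may arrange that this is less than $\min(\lambda_n,\Delta/2)$. The fitted and true regimes are then matched one to one. The estimate of each zero AR-coefficient is below $\lambda_n$ in absolute value, and that of each non-zero one exceeds $a\lambda_n$. Parts (ii) and (iii) follow from (3.2). ∎

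**Proof of Theorem 2.** Part (i) follows from Theorem 1. Relabelling only permutes the coordinates of $m_t$, so we may use the true labels.

The entries of $e_t$ and $\Gamma_t$, and their derivatives in the means and variances, are uniformly bounded. The factor $e^{-\|Z_t\|^2}$ absorbs all powers of $X_t$. Thus $m_t$ and its first two derivatives are bounded on $\Xi^K$.

By (3.3), $\int m_t\phi_{tj}\,dy=0$ identically in $\Phi$, where $y$ replaces $Y_t$. Hence $m_t(\Phi^*)$ is a martingale difference. Differentiating the identity gives

$$G_t:=E\{-\partial m_t(\Phi^*)\mid\mathcal F_{t-1}\}=\int m_t\,(\partial\phi_{tS_t})^\top dy. \tag{S.6}$$

By (3.3) again, $G_t$ is the retained principal submatrix of the block diagonal matrix with blocks

$$1(S_t=j)\,e^{-\|Z_t\|^2}\det\Gamma_t\begin{pmatrix}X_tX_t^\top&0\\0&1\end{pmatrix},\qquad j=1,\ldots,K.$$

Fix $j$ and a unit vector $b\in\mathbb R^{q+1}$. Apply Lemma 3 to $(b,0)$ and to the differences between the true regimes. At least $\alpha n/2$ visits to regime $j$ have $\|Z_t\|\le B$, $|b^\top X_t|\ge c$, and true components separated by at least $c$. At these visits $\det\Gamma_t\ge c$, by compactness. On the event used for Theorem 1, we conclude that

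$$\bar G_n:=\frac1n\sum_tG_t\ \ge\ \frac1n\sum_t1(\|Z_t\|\le B)\,G_t\ \ge\ cI. \tag{S.7}$$

Azuma's inequality and Theorem 1(iii) give $\|\widehat G-\bar G_n\|\le C\delta_n$, outside a further event of probability $1/n$. A Taylor expansion of $m_t(\Phi^*)$ about $\bar\Phi$ now yields

$$\widehat\Phi_1-\Phi_1^*=\widehat G^{-1}\Big\{\frac1n\sum_tm_t(\Phi^*)+O(\delta_n^2)\Big\},\qquad\|\widehat G^{-1}\|\le C. \tag{S.8}$$

Since $\delta_n^2\le n^{-3/4}$, another application of Azuma's inequality proves (ii).

For (iii), put $\Omega_t=E\{m_t(\Phi^*)m_t(\Phi^*)^\top\mid\mathcal F_{t-1}\}$ and $\bar\Omega_n=n^{-1}\sum_t\Omega_t$. Boundedness of $m_t$ and its derivative gives $\widehat\Omega-\bar\Omega_n=o_p(1)$. For a unit vector $u$ and $\|Z_t\|\le B$, the Cauchy–Schwarz inequality in (S.6) gives

$$(u^\top G_tu)^2\le C\,u^\top\Omega_tu.$$

Together with (S.7), this shows that $\bar\Omega_n\ge cI$ with probability tending to one.

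For each value of $S_t$, both $G_t$ and $\Omega_t$ are bounded Lipschitz functions of $Z_t$. By C3, every subsequence has a further subsequence along which $\bar G_n$ and $\bar\Omega_n$ converge in probability to constant matrices $G$ and $\Omega$. Both limits are positive definite. Along this subsequence, the martingale central limit theorem and (S.8) give the limit $N(0,G^{-1}\Omega G^{-1})$, and $\widehat V$ converges to the same covariance matrix. This proves (iii). ∎

**Proof of Proposition 2.** Case (a) follows from the ergodic theorem.

In case (b), $Y_t$ is affine in the innovations. Induction gives $|\partial Y_t/\partial\varepsilon_s|\le C\rho^{t-s}$ for some $\rho<1$, and $\sup_tEY_t^2\le C$. Each partial derivative of the average in C3 is therefore $O(1/n)$. The Gaussian Poincaré inequality bounds its variance by $O(1/n)$, which proves C3.

Suppose every regime has frequency at least $2\alpha$. Apply C3 to a Lipschitz $f$ with $1(\|z\|>B)\le f(z)\le1(\|z\|>B-1)$. For large $B$, the fraction of times with $\|Z_t\|>B$ is below $\alpha$ with probability tending to one. This proves C1. ∎

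**Proof of Theorem 3.** By Proposition 2 and Theorem 1, with probability tending to one, $\check\Phi$ has the correct number of regimes, the correct zeros, and error at most $C\delta_{n_0}$. We work on this event. Both the event and the labelling of $\check\Phi$ are $\mathcal Y_{n_0}$-measurable, so $A_t$ is $\mathcal Y_{t-1}$-measurable. Unless shown otherwise, functions are evaluated at $\Phi^*$.

*Step 1: an information identity.* By (S.2), $Z_t$ gives no mass to any hyperplane. Thus $\det\Gamma_t>0$ almost surely, and the coefficients in (5.1) are well defined. Jensen's inequality gives $E(\|s_t\|^2\mid\mathcal Y_{t-1})\le C\|X_t\|^2$, so $s_t$ and $s_t^e$ are square integrable.

Both $s_t^e$ and $\mathbf m_t$ integrate to zero against every $\phi_{tj}$. As in (S.6),

$$E(-\partial\mathbf m_t\mid\mathcal Y_{t-1})=E(\mathbf m_ts_t^\top\mid\mathcal Y_{t-1})=E(\mathbf m_ts_t^{e\top}\mid\mathcal Y_{t-1}). \tag{S.9}$$

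In particular $E(m_ts_t^{e\top})=EG_t$, which is invertible by (S.7) and the ergodic theorem. Hence $\mathbf I_e$ is positive definite.

*Step 2: approximation of the efficient score.* Define

$$\|F\|_*^2=E\sum_j\int F(y,Y_{t-1},\ldots)^2\phi_{tj}(y)\,dy.$$

This is the $L^2$ norm of a finite Borel measure on a sequence space, so the $F_i$ are dense for it. Since $\det\Gamma_t$ and $\chi_t$ are bounded, $E(TF)_t^2\le C\|F\|_*^2$.

Let $s$ be a coordinate of $s_t^e$, and put $E_\kappa=\{\min_j\pi_{tj}\ge\kappa,\ \det\Gamma_t\ge\kappa\}$. The function $F=s1_{E_\kappa}/\det\Gamma_t$ satisfies

$$\|F\|_*^2\le\kappa^{-3}Es^2,\qquad (TF)_t=s1_{E_\kappa}.$$

Letting $\kappa\to0$ shows that $s$ lies in the $L^2$ closure of the span of the $(TF_i)_t$.

*Step 3: the online algorithm learns this score.* Let $N=n-n_0$, with sums running over $n_0<t\le n$. The norms of $\mathbf m_t$ and its first two derivatives are bounded uniformly in $n$. Fix a coordinate $r$ and a vector $v$ with finitely many non-zero entries. For large $n$, the regret bound for projected gradient descent (Zinkevich, 2003) gives

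$$\sum_t\{Q_t(v_t)-Q_t(v)\}\le\frac{\sqrt n}{2}\|v\|^2+\frac1{2\sqrt n}\sum_t\|\nabla Q_t(v_t)\|^2\le C\sqrt n\log^2n.$$

Replacing $\check\Phi$ by $\Phi^*$ changes each loss by $O(\delta_{n_0}\log^2n)$. Replacing the resulting losses by their conditional expectations changes their averages by $O_p(n^{-1/2}\log^2n)$. By (S.9), the conditional expected loss at $v$ is

$$E\{(v^\top\mathbf m_t-s^e_{tr})^2\mid\mathcal Y_{t-1}\}-E\{(s^e_{tr})^2\mid\mathcal Y_{t-1}\},$$

and the same formula holds at $v_t$. The second term cancels in the comparison. By the ergodic theorem,

$$\frac1N\sum_tE\{(v_t^\top\mathbf m_t-s_{tr}^e)^2\mid\mathcal Y_{t-1}\}\le E(v^\top\mathbf m_0-s^e_{0r})^2+o_p(1).$$

By Step 2, the expectation on the right can be made arbitrarily small. Hence

$$\frac1N\sum_tE(\|A_t\mathbf m_t-s_t^e\|^2\mid\mathcal Y_{t-1})=o_p(1). \tag{S.10}$$

The differences $A_t\mathbf m_t-s_t^e$ are martingale differences. Lenglart's inequality and (S.10) show that their sum is $o_p(\sqrt n)$. Making the same two replacements in the derivative, and then using (S.9), (S.10) and the Cauchy–Schwarz inequality, we obtain

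$$-\frac1N\sum_tA_t\,\partial\mathbf m_t(\check\Phi)=\frac1N\sum_tE(A_t\mathbf m_ts_t^{e\top}\mid\mathcal Y_{t-1})+o_p(1)=\mathbf I_e+o_p(1).$$

The Taylor remainder in (3.5) is $O_p(\delta_{n_0}^2\log n)=O_p(n^{-9/16}\log n)$. Therefore

$$\sqrt n(\widehat\Phi^{\,e}_1-\Phi_1^*)=\mathbf I_e^{-1}\,n^{-1/2}\sum_{t=1}^ns_t^e+o_p(1). \tag{S.11}$$

The central limit theorem for stationary ergodic martingale differences gives the limit in (i).

*Step 4: regularity and the lower bound.* Consider the conditional densities of a local alternative, with a real parameter near zero in place of $n^{-1/2}$. They are positive and continuously differentiable. Their conditional Fisher information is continuous and bounded by $C\|X_t\|^2$. By dominated convergence they are differentiable in quadratic mean, also after averaging over the past.

For a stationary ergodic process, this implies local asymptotic normality (Swensen, 1985, Lemma 1). Explicitly, the log-likelihood ratio equals

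$$n^{-1/2}\sum_{t=1}^n\zeta_t-\tfrac12E\zeta_0^2+o_p(1),\qquad \zeta_t=h^\top s_t+\sum_jw_{tj}\frac{\phi_{tj}(Y_t)}{p_t(Y_t)}.$$

Since $E(s_t^e\zeta_t)=\mathbf I_eh$, Le Cam's third lemma and (S.11) show that $\widehat\Phi_1^{\,e}$ is regular.

Taking conditional expectations in (5.1) gives $\sum_jb_{tj}=0$. For $\kappa>0$ we may therefore choose

$$w_{tj}=-h^\top b_{tj}\,1\big(\min_i\pi_{ti}\ge\kappa,\ \max_i\|b_{ti}\|\le1/\kappa\big).$$

These alternatives form a locally asymptotically normal family indexed by $h$. Its score converges in $L^2$ to $s_t^e$ as $\kappa\to0$, so its information matrix $\mathbf I_\kappa$ converges to $\mathbf I_e$.

By Hájek's convolution theorem (Bickel et al., 1993), the limit law of a regular estimator is the convolution of $N(0,\mathbf I_\kappa^{-1})$ with another law. Its covariance matrix is thus at least $\mathbf I_\kappa^{-1}$. Letting $\kappa\to0$ proves (ii). ∎

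**Proof of Corollary 1.** The first statement follows from Theorem 2 and the definition of $\Phi^\dagger$. Under the conditions of KS, both estimators have the correct zeros with probability tending to one. They differ by $O_p(n^{-1/2})=o_p(b_n/\sqrt n)$, which proves the second statement. ∎

**Proof of Proposition 1.** All bounds are uniform over the parameter values in the statement. Constants may depend on $\kappa$, but not on small $\mu$.

Let $\omega_{tj}$ be the smoothing probabilities of the fitted model. By Fisher's identity, the derivative of the log-likelihood when $(\theta_{11},\theta_{21})$ moves in the direction $(\nu_1,\nu_2)$ is

$$U=\sum_tY_{t-1}\Big\{Y_t-\sum_j\omega_{tj}(\theta_{j0}+\theta_{j1}Y_{t-1})\Big\}.$$

Put $W_s=1+Y_{s-1}^2+Y_s^2$. The log-ratio $R_s$ of the two fitted Gaussian densities at time $s$ satisfies $|R_s|\le C\mu W_s$.

For $\tau\in[0,1]$, let $\omega^\tau_{tj}$ be the smoothing probabilities obtained with $\tau R_s$ in place of $R_s$. Under the corresponding law of the regimes,

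$$\frac{d\omega_{t1}^\tau}{d\tau}=\sum_sR_s\operatorname{Cov}_\tau\{1(S_t=1),1(S_s=1)\}.$$

This law is that of a Markov chain whose transitions have a Doeblin minorization of size $\kappa$ (Douc et al., 2004). The covariances are therefore at most $(1-\kappa)^{|t-s|}$ in absolute value. It follows that

$$|\omega_{t1}-\omega^0_{t1}|\le C\mu\sum_s(1-\kappa)^{|t-s|}W_s.$$

The probability $\omega^0_{t1}$ does not involve the data, and it converges geometrically in $t$ to a constant. Substitution gives

$$\frac Un\ge\frac1n\sum_tY_{t-1}Y_t-\mu\Big|\frac1n\sum_tY_{t-1}\Big|-\frac{C\mu^2}{n}\sum_tW_t^2-o_p(1).$$

The chain (2.2) satisfies Doeblin's condition and has stationary law $\tfrac12N(\mu,1)+\tfrac12N(-\mu,1)$. Thus $EY_t=0$, $EW_t^2\le C$, and

$$E(Y_{t-1}Y_t)=\mu E|Y_t|\ge\mu\sqrt{2/\pi}.$$

For small $\mu$, we conclude that $U\ge n\mu/2$ with probability tending to one. The penalty on the AR-coefficients has slope $O(n\lambda_n)=o(n)$, and the variance penalty of KS does not involve them. The penalized likelihood therefore increases in the chosen direction, so none of these parameter values is a local maximizer. ∎
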